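# Closedness and the existence of optimal subspace clustering models in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a family of closed subspaces of a separable Hilbert space. The subspace clustering problem asks for $l$ members of $\mathcal C$ whose union is nearest to given data. Aldroubi and Tessera proved that, in finite dimension, a solution always exists if and only if an associated set of operators $\mathcal C^+$ is closed. They also showed that this fails in infinite dimension. We find the form of their theorem that holds in every dimension: for any fixed $l$, the set $\mathcal C^+$ is closed if and only if the weighted least squares problem is solvable for all square-summable data and all weights decreasing to $1$. We give a corresponding criterion for each finite number of data. For a single inner product, we show that families of subspaces of dimension at most $k$ need only be tested on $k$ vectors, and that no analytic or coanalytic criterion exists, even for lines.

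## 1. Introduction

### 1.1. Motivation

Throughout, $\mathcal H$ is a separable Hilbert space over $\mathbb K=\mathbb R$ or $\mathbb C$, and $\mathcal C$ is a nonempty family of closed subspaces. For $1\le m\le\infty$, let $\mathcal H^m$ be the Hilbert space of square-summable sequences of $m$ vectors. Let $d$ be the distance of some equivalent norm on $\mathcal H$.

**Problem 1.** Given an integer $l\ge1$ and data $F=(f_i)\in\mathcal H^m$, find $\mathbf V=(V_1,\dots,V_l)\in\mathcal C^l$ minimizing
$$e(F,\mathbf V)=\sum_i\min_{1\le j\le l}d^2(f_i,V_j).$$

We call $\mathcal C$ *$(l,m)$-solvable* for the chosen norm if a minimizer exists for every $F\in\mathcal H^m$. The problem arises in subspace segmentation, dictionary design and sampling [ACM08].

The simplest change of norm is a weighting of the coordinates. Fix any orthonormal basis $(e_j)_{j\ge1}$ of $\mathcal H$. A *weight* is a nonincreasing sequence $w=(w_j)$ with limit $1$, and the associated *weighted norm* is given by
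$$\|x\|_w^2=\sum_j w_j|\langle x,e_j\rangle|^2 .$$
The constant weight gives the original norm.

### 1.2. The Minimum Subspace Approximation Property

Following [AT], we say that $\mathcal C$ has MSAP($m$) if it is $(1,m)$-solvable for the original norm, and that it has MSAP if this holds for all finite $m$. By [ACM08], MSAP implies $(l,m)$-solvability for all finite $l$ and $m$.

Let $P_V$ be the orthogonal projector on $V$. Identify $V$ with $Q_V=I-P_V$, and put $\mathcal C^+=\mathcal C+\mathcal P^+$, where $\mathcal P^+$ is the cone of positive operators. Closures and limits of operators always refer to the weak operator topology. Aldroubi and Tessera [AT, Theorems 2.2 and 2.4] proved that
$$\mathcal C^+\text{ closed}\ \Longrightarrow\ \operatorname{co}(\mathcal C^+)=\operatorname{co}(\overline{\mathcal C^+})\ \Longrightarrow\ \text{MSAP}.\tag{1.1}$$
They showed that in finite dimension $n$ these conditions are equivalent to each other and to MSAP($n-1$), while in infinite dimension both implications are strict. In that case they characterize MSAP differently: $\mathcal C^+$ and its closure must have the same contact half-spaces, that is, the same closed half-spaces which contain the set and whose boundary meets it [AT, Theorem 2.9].

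Later work has established existence for further classes of invariant subspaces, for a fixed inner product. See [CM16, BCHM20, BCHM23] and the survey [CM23]. To my knowledge, the general criteria of [AT] have not been improved. We prove three results.

1. The finite-dimensional characterization extends to all dimensions when weights are allowed (Theorem 2.5 and Corollary 2.6). We obtain a necessary and sufficient condition for each pair $(l,m)$. For $m=\infty$ it is the closedness of $\mathcal C^+$.
2. For the original norm, MSAP($k$) implies MSAP($\infty$) whenever the members of $\mathcal C$ have dimension at most $k$ (Theorem 3.1). This is a dimension-free form of the equivalence of MSAP and MSAP($n-1$).
3. For the original norm, MSAP is $\mathbf\Pi^1_2$-complete among closed families of lines, whereas closedness of $\mathcal C^+$ is coanalytic (Theorem 3.3). So no condition of the complexity of closedness can characterize MSAP for one norm.

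### 1.3. Organisation

Section 2 contains the characterization. Section 3 treats a fixed inner product. Section 4 shows that the hypotheses are sharp and gives an application to shift-invariant spaces.

## 2. Characterization of solvability

### 2.1. Reformulation in terms of nearest points and limit spaces

Let $U_{l,m}$ be the set of $X\in\mathcal H^m$ for which there is $\mathbf V\in\mathcal C^l$ such that every entry of $X$ lies in $V_1\cup\dots\cup V_l$. An equivalent norm $|\cdot|$ on $\mathcal H$ induces the equivalent norm $|X|=(\sum|x_i|^2)^{1/2}$ on $\mathcal H^m$. A set is *proximinal* if every point of the space has a nearest point in it. Proximinal sets are norm closed.

**Lemma 2.1.** *The family $\mathcal C$ is $(l,m)$-solvable for $|\cdot|$ if and only if $U_{l,m}$ is proximinal for $|\cdot|$.*

*Proof.* Fix $F$ and $\mathbf V$. By reflexivity, each $f_i$ has a nearest point $x_i$ in $\bigcup_jV_j$, and $|x_i|\le2|f_i|$. Hence $e(F,\mathbf V)$ is the minimum of $|F-X|^2$ over the $X\in\mathcal H^m$ with entries in $\bigcup_jV_j$. Now take the infimum over $\mathbf V$. ∎

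The unit ball of $\mathcal B(\mathcal H)$ is compact and metrizable. For $F\in\mathcal H^m$, the functional
$$\Phi_F(A)=\sum_i\langle Af_i,f_i\rangle$$
is continuous on this ball, since the series converges uniformly there.

**Definition 2.2.** A *limit space* of $\mathcal C$ is a subspace $L=\overline{\operatorname{ran}A}$, where $A=\lim P_{V_n}$ for some sequence $V_n\in\mathcal C$.

Operators of rank at most $k$ form a closed set, being defined by the vanishing of minors [AT, Lemma 3.2]. So if the members of $\mathcal C$ have dimension at most $k$, the same is true of its limit spaces.

**Lemma 2.3.**

(a) *If $P_{V_n}\to A$, and $x_n\in V_n$ converges weakly to $x$, then $x\in\overline{\operatorname{ran}A}$.*

(b) *The set $\mathcal C^+$ is closed if and only if every limit space is contained in a member of $\mathcal C$.*

*Proof.* (a) For $g\in\ker A$ we have $\|P_{V_n}g\|^2=\langle P_{V_n}g,g\rangle\to0$. Since $(x_n)$ is bounded, $\langle x,g\rangle=\lim\langle x_n,P_{V_n}g\rangle=0$. Thus $x\in(\ker A)^\perp=\overline{\operatorname{ran}A}$.

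(b) As $\overline{\mathcal C}$ is compact and $\mathcal P^+$ is closed, $\overline{\mathcal C^+}=\overline{\mathcal C}+\mathcal P^+$. So $\mathcal C^+$ is closed exactly when $\overline{\mathcal C}\subset\mathcal C^+$. This means that each $A$ as in Definition 2.2 satisfies $A\le P_V$ for some $V\in\mathcal C$. If $0\le A\le P_V$, then $A$ vanishes on $V^\perp$, so $\operatorname{ran}A\subset V$. Conversely, if $\operatorname{ran}A\subset V$, then $A=P_VAP_V\le P_V$. ∎

### 2.2. A necessary condition for the existence of nearest points

The next proposition is the main step. It is analogous to James's theorem [Ja64], which deduces weak compactness from the attainment of suprema of linear functionals.

The proof uses Ekeland's variational principle [Ek74] in the following form. If $\mu$ is a real upper semicontinuous function, bounded above, on a complete metric space, and $\eta>0$, then there is a point $t$ such that $\mu(s)\le\mu(t)+\eta\operatorname{dist}(s,t)$ for all $s$.

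**Proposition 2.4.** *Let $m<\infty$ and let $U$ be any nonempty subset of $\mathcal H^m$. If $U$ is proximinal for every weighted norm, then $U$ is weakly sequentially closed.*

*Proof.* The set $U$ is norm closed, so we may assume that $\dim\mathcal H=\infty$. Suppose that a sequence $X_n\in U$ converges weakly to a point outside $U$. After translating $U$, we may take this point to be $0$. Then
$$\delta:=\inf_{X\in U}\|X\|^2>0 .$$

*Step 1: a minimizing sequence whose weak limit is outside $U$.* Let $E_N$ be the operator on $\mathcal H^m$ that projects each entry orthogonally on $\operatorname{span}\{e_1,\dots,e_N\}$. It has finite rank. For $t$ in the positive cone $\ell^1_+$ of $\ell^1$, put
$$q_t(X)=\|X\|^2+\sum_{N\ge1}t_N\|E_NX\|^2,\qquad \mu(t)=\inf_{X\in U}q_t(X).$$
Then $q_t=\|\cdot\|_w^2$ for the weight $w_j=1+\sum_{N\ge j}t_N$.

The function $\mu$ is upper semicontinuous, as an infimum of continuous functions of $t$. The sequence $(X_n)$ is bounded, and $\|E_NX_n\|\to0$ for each $N$. By dominated convergence, $\sum_Nt_N\|E_NX_n\|^2\to0$. Therefore
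$$\mu(t)\le\sup_n\|X_n\|^2\qquad\text{for all }t\in\ell^1_+.$$
Ekeland's principle now gives $t\in\ell^1_+$ such that
$$\mu(s)\le\mu(t)+\tfrac\delta4\|s-t\|_1\qquad(s\in\ell^1_+).$$
Apply this to the sequence $s$ obtained by adding $1/N$ to the $N$-th term of $t$. Choose $Y_N\in U$ with $q_s(Y_N)\le\mu(s)+\delta/(4N)$. Then
$$q_t(Y_N)+\frac1N\|E_NY_N\|^2\le\mu(t)+\frac{\delta}{2N}.$$
Since $q_t(Y_N)\ge\mu(t)$, it follows that
$$q_t(Y_N)\to\mu(t)\qquad\text{and}\qquad\|E_NY_N\|^2\le\delta/2 .$$
In particular $(Y_N)$ is bounded, so a subsequence converges weakly to some $Y$. Along this subsequence, $\|E_MY\|^2=\lim_N\|E_MY_N\|^2\le\delta/2$ for each fixed $M$. Hence $\|Y\|^2\le\delta/2$, and $Y\notin U$.

*Step 2: a point with no nearest point.* Let $w$ be the weight associated with $t$. Define $We_j=w_je_j$ and $Ke_j=2^{-j}e_j$, and let these operators act entrywise on $\mathcal H^m$. There $K$ is positive, injective and compact. Put
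$$\psi(X)=q_t(X)+\langle K(X-Y),X-Y\rangle .$$
Because $Y\notin U$, we have $\psi(X)>\mu(t)$ for every $X\in U$. Because $K$ is compact, $\psi(Y_N)\to\mu(t)$ along the subsequence. So $\psi$ does not attain its infimum on $U$.

The sequence $w'_j=w_j+2^{-j}$ is a weight. With $F=(W+K)^{-1}KY$, completing the square gives
$$\psi(X)=\|X-F\|_{w'}^2+\text{constant}.$$
Thus $F$ has no nearest point in $U$ for $\|\cdot\|_{w'}$, a contradiction. ∎

### 2.3. Characterization in arbitrary dimension

**Theorem 2.5.** *Fix $l\ge1$ and $1\le m\le\infty$. The following are equivalent.*

- (i) *$\mathcal C$ is $(l,m)$-solvable for every weighted norm.*
- (ii) *$\mathcal C$ is $(l,m)$-solvable for every equivalent norm, Hilbertian or not.*
- (iii) *$U_{l,m}$ is weakly sequentially closed.*
- (iv) *Every $Z\in\mathcal H^m$ whose entries are covered by $l$ limit spaces has its entries covered by $l$ members of $\mathcal C$.*

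*Suppose moreover that $m=\infty$, or that the members of $\mathcal C$ have dimension at most $k$ and $m\ge l(k-1)+1$. Then these conditions are also equivalent to*

- (v) *$\mathcal C^+$ is closed.*

*Proof.* (ii)⇒(i) is immediate.

(iii)⇒(ii). A minimizing sequence for the distance from $F$ to $U_{l,m}$ is bounded. So a subsequence converges weakly, and its limit lies in $U_{l,m}$. Equivalent norms are weakly lower semicontinuous, so the limit is a nearest point. Lemma 2.1 applies.

(iv)⇒(iii). Let $X^n\in U_{l,m}$ converge weakly to $X$. There are $\mathbf V^n\in\mathcal C^l$ and indices $j(i,n)\le l$ with $x_i^n\in V^n_{j(i,n)}$. Pass to a diagonal subsequence such that $P_{V_j^n}\to A_j$ for each $j$, and such that for each $i$ the index $j(i,n)$ is eventually equal to some $j(i)$. By Lemma 2.3(a), $x_i\in\overline{\operatorname{ran}A_{j(i)}}$. So $X\in U_{l,m}$ by (iv).

(i)⇒(iv). Let $A_j=\lim_nP_{V_j^n}$ for $1\le j\le l$, with $V_j^n\in\mathcal C$. Let $Z\in\mathcal H^m$ satisfy $z_i\in\overline{\operatorname{ran}A_{j(i)}}$ for all $i$.

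Fix a finite $r\le m$. Padding data with zeros shows that $\mathcal C$ is $(l,r)$-solvable for every weighted norm. By Lemma 2.1 and Proposition 2.4, $U_{l,r}$ is weakly sequentially closed. For any $g_1,\dots,g_r\in\mathcal H$, the elements $(P_{V^n_{j(i)}}g_i)_{i\le r}$ of $U_{l,r}$ converge weakly to $(A_{j(i)}g_i)_{i\le r}$, which therefore lies in $U_{l,r}$. Such tuples approximate $(z_1,\dots,z_r)$ in norm, so $(z_1,\dots,z_r)\in U_{l,r}$.

If $m$ is finite, take $r=m$. If $m=\infty$, we have shown that every truncation of $Z$ lies in $U_{l,\infty}$. This set is proximinal by (i), hence norm closed, so it contains $Z$.

(v)⇒(iv) holds for all $l$ and $m$, by Lemma 2.3(b).

(iv)⇒(v). By Lemma 2.3(b), it suffices to show that each limit space $L\ne\{0\}$ lies in a member of $\mathcal C$.

If $m=\infty$, take $(u_i)$ dense in the unit ball of $L$ and apply (iv) to $Z=(2^{-i}u_i)$. The resulting union $V_1\cup\dots\cup V_l$ is closed and stable under scalar multiplication, so it contains $L$. A real or complex vector space is not a finite union of proper subspaces. Hence $L\subset V_j$ for some $j$.

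In the other case, $r=\dim L\le k$. Choose $l(r-1)+1\le m$ vectors of $L$, any $r$ of which span $L$. By (iv) they are covered by $l$ members of $\mathcal C$. One of these members contains $r$ of the vectors, and hence contains $L$. ∎

Condition (ii) is unchanged when the inner product of $\mathcal H$ is replaced by an equivalent one. So the closedness of $\mathcal C^+$ is also unchanged, although the set $\mathcal C^+$ depends on the inner product. This gives a converse to both implications in (1.1).

**Corollary 2.6.** *The following are equivalent.*

- (a) *$\mathcal C^+$ is closed.*
- (b) *The equality $\operatorname{co}(\mathcal C^+)=\operatorname{co}(\overline{\mathcal C^+})$ holds for every equivalent inner product.*
- (c) *$\mathcal C$ has MSAP($\infty$) for every equivalent inner product.*

*Proof.* The preceding observation gives (a)⇒(b), and Theorem 2.5 gives (c)⇒(a).

For (b)⇒(c) we use the argument of [AT, Theorem 2.2]. Fix an inner product and $F\in\mathcal H^\infty$, and let $R$ minimize $\Phi_F$ on $\overline{\mathcal C}$. By (b), $R$ dominates a convex combination of projectors $Q_V$ with $V\in\mathcal C$. One of these satisfies $e(F,V)=\Phi_F(Q_V)\le\Phi_F(R)$, and so is optimal. ∎

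**Remark 2.7.** If $\dim\mathcal H=n<\infty$, the proof of Proposition 2.4 uses only the constant weight. So in Theorem 2.5(i) the original norm suffices. Apart from the trivial case $\mathcal H\in\mathcal C$, the choice $l=1$, $k=m=n-1$, together with (1.1), recovers [AT, Theorem 2.4].

## 3. MSAP for a fixed inner product

### 3.1. Subspaces of bounded dimension

In [AT], the reduction to $n-1$ data goes through the closedness of $\mathcal C^+$. That route is unavailable in infinite dimension, even for lines (Example 4.1). Instead we replace the data by $k$ vectors whose optimal subspaces are optimal for the original data.

**Theorem 3.1.** *Suppose that the members of $\mathcal C$ have dimension at most $k$, where $k\ge1$. If $\mathcal C$ has MSAP($k$), then it is $(l,\infty)$-solvable for the original norm, for every $l$. In particular, MSAP($k$), MSAP and MSAP($\infty$) are equivalent.*

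*Proof.* First let $l=1$ and $F\in\mathcal H^\infty$. Since $e(F,V)=\|F\|^2-\Phi_F(P_V)$, we must maximize $\Phi_F(P_V)$. Let $A$ maximize $\Phi_F$ on the closure $\mathcal K$ of $\{P_V:V\in\mathcal C\}$. Then $A$ has rank at most $k$.

Let $\Theta:\ell^2\to\mathcal H$ be the Hilbert–Schmidt operator that sends the $i$-th basis vector to $f_i$, so that $\Phi_F(B)=\operatorname{tr}(\Theta^*B\Theta)$. Choose orthonormal vectors $u_1,\dots,u_k\in\ell^2$ whose span contains the range of $\Theta^*A\Theta$. Put $G=(\Theta u_1,\dots,\Theta u_k)$. Then
$$\Phi_G(B)\le\Phi_F(B)\ \text{ for all }B\ge0,\qquad\Phi_G(A)=\Phi_F(A).$$
By MSAP($k$) and continuity, $\Phi_G$ attains its maximum over $\mathcal K$ at some $P_V$ with $V\in\mathcal C$. Therefore
$$\Phi_F(P_V)\ge\Phi_G(P_V)\ge\Phi_G(A)=\Phi_F(A),$$
and $V$ is optimal for $F$.

For general $l$ we adapt the partition argument of [ACM08]. The function $\sum_i\min_j\langle R_jf_i,f_i\rangle$ is continuous on the compact set $\overline{\mathcal C}^{\,l}$ and extends $e(F,\cdot)$. Let $(R_1,\dots,R_l)$ minimize it. Split $F$ into subsequences $F_1,\dots,F_l$ by assigning each $f_i$ to an index $j$ that realizes its minimum. By the first case there are $V_j\in\mathcal C$ with $\Phi_{F_j}(Q_{V_j})\le\Phi_{F_j}(R_j)$. Then $e(F,\mathbf V)\le\sum_j\Phi_{F_j}(R_j)$, so $\mathbf V$ is optimal. ∎

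**Remark 3.2.** The number $k$ cannot be lowered (Example 4.3). There is also no analogue for bounded codimension. Let $E$ be a proper subspace of dimension $m+1$, and let $\mathcal C$ consist of the closed hyperplanes not containing $E$. Any $m$ vectors are orthogonal to some unit vector of $E$, so MSAP($m$) holds. For a basis of $E$, the infimum $0$ is not attained.

### 3.2. The complexity of MSAP

Let $\dim\mathcal H=\infty$. The lines of $\mathcal H$ form a Polish space for the metric $\|P_V-P_W\|$. Let $\mathfrak F$ be the set of its nonempty closed subsets. With the Effros $\sigma$-algebra, generated by the sets $\{\mathcal C:\mathcal C\cap O\ne\emptyset\}$ for $O$ open, $\mathfrak F$ is a standard Borel space [Ke95, §12].

A subset of a standard Borel space is $\mathbf\Pi^1_2$ if it has the form $\{x:\forall\alpha\ (x,\alpha)\in B\}$ with $B$ analytic. Here $\alpha$ ranges over a Polish space, which can be taken to be $2^{\mathbb N}$. Such a set is *complete* if every $\mathbf\Pi^1_2$ subset of $2^{\mathbb N}$ is its preimage under a Borel map. A complete set is neither analytic nor coanalytic [Ke95, §37].

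**Theorem 3.3.** *The set of $\mathcal C\in\mathfrak F$ with MSAP is $\mathbf\Pi^1_2$-complete. The set of $\mathcal C\in\mathfrak F$ for which $\mathcal C^+$ is closed is coanalytic.*

The idea of realizing analytic sets through the existence of nearest points appears in work of Kaufman [Ka10], on renormings of nonreflexive spaces.

### 3.3. Proof of Theorem 3.3

**Upper bounds.** There are Borel maps $\mathcal C\mapsto W_n(\mathcal C)$ that select a dense sequence in $\mathcal C$ [Ke95, Theorem 12.13]. By Theorem 3.1, MSAP is equivalent to
$$\forall f\ \exists V\ \big[\,V\in\mathcal C\ \text{ and }\ \forall n\ \|P_Vf\|\ge\|P_{W_n(\mathcal C)}f\|\,\big].$$
The condition in brackets is Borel, so MSAP is $\mathbf\Pi^1_2$.

By Lemma 2.3(b), $\mathcal C^+$ fails to be closed exactly when there exist a sequence $V_n\in\mathcal C$, a line $V\notin\mathcal C$ and $\lambda>0$ with $P_{V_n}\to\lambda P_V$. This is an analytic condition.

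**Trees.** Let $\mathcal N$ be the set of finite sequences in $\{0,1\}\times\mathbb N$. For a finite or infinite such sequence $s$, and $\alpha\in2^{\mathbb N}$, write $\alpha\sim s$ if the first component of $s_n$ is $\alpha_n$ whenever $s_n$ is defined. A *tree* is a nonempty set $T\subset\mathcal N$ closed under initial segments. Let $[T]$ be its set of infinite branches, and put
$$p[T]=\{\alpha:\alpha\sim s\text{ for some }s\in[T]\}.$$
By the tree representation of analytic sets [Ke95, §25], every $\mathbf\Pi^1_2$ subset of $2^{\mathbb N}$ equals $\{x:p[T_x]=2^{\mathbb N}\}$ for some continuous map $x\mapsto T_x$. It therefore suffices to construct a Borel map $T\mapsto\mathcal C_T\in\mathfrak F$ such that
$$\mathcal C_T\text{ has MSAP}\iff p[T]=2^{\mathbb N}.\tag{3.1}$$

**Construction.** Write $\mathcal H=\mathbb K^2\oplus\mathcal H'$, where $\mathcal H'$ has an orthonormal basis consisting of vectors $a_s$ and $b_{s,j}$, for $s\in\mathcal N$ and $j\ge1$. Fix a continuous injection $z:2^{\mathbb N}\to(0,\infty)^2\subset\mathbb K^2$ with $\|z(\alpha)\|^2=1/2$. For $s$ finite or infinite, put
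$$u_s=\sum_{1\le n\le|s|}2^{-(n+1)/2}a_{s|n},\qquad\Lambda_s=\{z(\alpha)+u_s:\alpha\sim s\}.$$
The points of $\Lambda_s$ have a common norm $r_s$. It equals $1$ if $s$ is infinite, and is less than $1$ otherwise.

Fix a compact subset $Y$ of the unit ball of $\mathcal H'$ that has dense span and is invariant under scalars of modulus one. For $s\in\mathcal N$ and $j\ge1$, choose $0<\delta_{s,j}<1-r_s$ with $\sum_{s,j}\delta_{s,j}<\infty$. The vectors
$$x'=(1-\delta_{s,j}^2)z(\alpha)+u_s+\delta_{s,j}\,y\qquad(\alpha\sim s,\ y\in Y)\tag{3.2}$$
have norm less than $1$. Let $S_{s,j}$ be the set of all unit vectors $x'+\tau b_{s,j}$, with $x'$ as in (3.2) and $\tau\in\mathbb R$. Necessarily $|\tau|\le2$, so $S_{s,j}$ is compact. Each $x'$ lies on a segment joining two points of $S_{s,j}$.

For a tree $T$, put
$$S_0=\bigcup_{s\in T,\,j\ge1}S_{s,j},\qquad S=S_0\cup\bigcup_{s\in[T]}\Lambda_s,\qquad\Lambda=\bigcup_{s\in T\cup[T]}\Lambda_s .$$
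Let $\mathcal C_T$ be the family of lines spanned by the vectors of $S$.

**Claim 3.4.** *The weak closure of $S_0$ is $S_0\cup\Lambda$.*

*Proof.* We first check that $\Lambda$ is weakly compact. Consider a sequence $z(\alpha^n)+u_{s^n}$ in $\Lambda$. After passing to a subsequence, $\alpha^n\to\alpha$, and each element of $\mathcal N$ is either an initial segment of $s^n$ for all large $n$, or for no large $n$. The elements of the first kind are the finite initial segments of a single $s\in T\cup[T]$. Then $\alpha\sim s$ and $u_{s^n}\to u_s$ weakly.

A sequence in $S_0$ has a subsequence that either stays in one compact set $S_{s,j}$, or runs through sets with pairwise distinct indices $(s,j)$. In the second case $\delta_{s,j}\to0$ and $b_{s,j}\to0$ weakly, so the subsequence differs from a sequence in $\Lambda$ by a weakly null sequence. This proves one inclusion.

Conversely, letting $j\to\infty$ shows that $\Lambda_s$ lies in the weak closure of $S_0$ for each $s\in T$. The remaining points of $\Lambda$ are norm limits of these points. ∎

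The intersection of $S_0\cup\Lambda$ with the unit sphere is $S$. The weak and norm topologies agree on the sphere, so $S$ is the norm closure of $S_0$. Hence $\mathcal C_T\in\mathfrak F$. Moreover, $\mathcal C_T$ meets an open set $O$ exactly when $T$ contains some $s$ for which a vector of $\bigcup_jS_{s,j}$ spans a line in $O$. The sets $S_{s,j}$ do not depend on $T$, so $T\mapsto\mathcal C_T$ is Borel.

**Proof of (3.1).** By Theorem 3.1, $\mathcal C_T$ has MSAP if and only if $|\langle\cdot,f\rangle|$ attains its supremum on $S$ for every $f\in\mathcal H$.

Suppose $\alpha\notin p[T]$, and take $f=z(\alpha)$. Since $f\in\Lambda_\emptyset$, the claim shows that the supremum is at least $1/2$. On $S_{s,j}$ the values are at most $(1-\delta_{s,j}^2)/2$. At the other points of $S$ they equal $\langle z(\beta),z(\alpha)\rangle<1/2$, with $\beta\in p[T]$. So the supremum is not attained.

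Now suppose $p[T]=2^{\mathbb N}$. Let $f\in\mathcal H$, and let $g$ be its component in $\mathcal H'$. The function $|\langle\cdot,f\rangle|$ attains its maximum on the weakly compact set $S_0\cup\Lambda$ at some point $x$. If $x\in S$, we are done. Otherwise $x=z(\alpha)+u_s$ with $s\in T$ and $\alpha\sim s$. Multiplying $f$ by a scalar of modulus one, we may assume $\langle x,f\rangle\ge0$.

If $g\ne0$, choose $y\in Y$ with $\langle y,g\rangle>0$. For large $j$, the vector (3.2) satisfies
$$\operatorname{Re}\langle x',f\rangle\ge\langle x,f\rangle+\delta_{s,j}\langle y,g\rangle-\delta_{s,j}^2\|f\|>\langle x,f\rangle .$$
Since $x'\in\operatorname{co}(S_{s,j})$, this contradicts the maximality of $x$. So $g=0$. Choose $s'\in[T]$ with $\alpha\sim s'$. Then $z(\alpha)+u_{s'}$ belongs to $S$ and gives the same value as $x$. This proves (3.1) and the theorem. ∎

## 4. Concrete examples and applications

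The first two examples show that the weights in Theorem 2.5 can be restricted neither in size nor in rate of convergence. In both, $\dim\mathcal H=\infty$ and $\mathcal C$ consists of the lines spanned by a sequence $(v_n)$. The line $\operatorname{span}\{e_1\}$ is a limit space outside $\mathcal C$, so $\mathcal C^+$ is not closed.

Let $|\cdot|$ be an equivalent Hilbertian norm. By Theorem 3.1, $\mathcal C$ is $(l,\infty)$-solvable for $|\cdot|$ and all $l$, provided that $\rho(v)=|\phi(v)|^2/|v|^2$ attains its supremum on $\{v_n\}$ for each continuous linear functional $\phi$. This holds as soon as one term of $(\rho(v_n))$ is at least $\limsup\rho(v_n)$.

**Example 4.1.** Given $\kappa\ge1$, take the vectors $e_1\pm e_2$ and $e_1+\sqrt{2\kappa}\,e_n$ for $n\ge3$. If $\|x\|^2\le|x|^2\le\kappa\|x\|^2$ for all $x$, then
$$\limsup_n\rho(e_1+\sqrt{2\kappa}\,e_n)\le\frac{|\phi(e_1)|^2}{2\kappa}\le\max_\pm\rho(e_1\pm e_2).$$
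So Problem 1 is always solvable for every such Hilbertian norm.

**Example 4.2.** Given $\sigma_n\in(0,1)$ with $\sigma_n\to0$, take the vectors $v_n^\pm=e_1\pm(1-\sqrt{\sigma_n})^{1/2}e_n$ for $n\ge2$. Let $w$ be a weight with $w_n-1=O(\sigma_n)$. Then $\rho(v_n^\pm)\to|\phi(e_1)|^2/(w_1+1)$. For large $n$ we have $\|v_n^\pm\|_w^2\le w_1+1$, and one choice of sign gives $|\phi(v_n^\pm)|\ge|\phi(e_1)|$. So Problem 1 is always solvable for every such weight.

**Example 4.3.** The hypotheses on $m$ for condition (v) are sharp. Let $\dim\mathcal H=\infty$, and let $\mathcal C$ consist of all $k$-dimensional subspaces but one, as in [AT, Remark 2.5]. The missing subspace is a limit space, so $\mathcal C^+$ is not closed. Taking a basis of it as data shows that MSAP($k$) fails. Yet any $k-1$ vectors lie in a member of $\mathcal C$, so $U_{l,m}=\mathcal H^m$ for $m\le l(k-1)$.

Likewise, the family of all finite-dimensional subspaces satisfies (iv) for every finite $m$. It does not satisfy (v), because $\mathcal H$ is a limit space.

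**Example 4.4.** Let $\mathcal C_k$ be the family of shift-invariant subspaces of the complex space $L^2(\mathbb R)$ with at most $k$ generators, where $k\ge1$. It has MSAP by [ACHM07]. Nevertheless, for every orthonormal basis and every $l$, there are a weight and $lk+1$ functions for which Problem 1 has no solution.

To see this, put $r=lk+1$ and define $\varphi_p$ by $\widehat\varphi_p=1_{[p,p+1)}$ for $1\le p\le r$. The Fourier transform identifies the shift-invariant space $L$ generated by these functions with $L^2([0,1);\mathbb C^r)$. Let $V_n\subset L$ be generated by
$$v_n(\xi)=r^{-1/2}\big(e^{2\pi ipn\xi}\big)_{p=1}^r .$$
On $L$, the projector $P_{V_n}$ is multiplication by the matrix $v_nv_n^*$. By the Riemann–Lebesgue lemma, $P_{V_n}\to r^{-1}P_L$. So $L$ is a limit space.

The fibers of a member of $\mathcal C_k$ are spanned almost everywhere by the fibers of its generators [Bo00, Proposition 1.5]. The $\varphi_p$ have orthonormal fibers, so such a member contains at most $k$ of them. Hence (iv) fails for $m=r$, and Theorem 2.5 gives the assertion. The number $lk+1$ is minimal, since any $lk$ functions can be fitted exactly.

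In particular, $\mathcal C_k^+$ is not closed. The inclusion $\overline{\mathcal C_k}\subset\mathcal C_k^+$ asserted in Theorem 3.8 of the 2010 preprint [AT] therefore fails for this family, although the MSAP conclusion drawn there is true for it.
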